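# Sufficiency and the Price of Flexibility in Multiparameter Adaptive Design of Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** A test is flexible if it keeps its Type I error probability however the design is changed at interim analyses. We determine the least information such a test needs in the normal linear model, up to absolute constants, for every number of nuisance parameters, number of stages, maximum information and significance level. Exact constants are obtained for many stages and for many nuisance parameters. The generalized likelihood ratio test with an adjusted threshold is shown to be optimal in the same sense among flexible tests based on the sufficient statistic. These tests can nevertheless be arbitrarily inefficient: as the number of stages and the maximum information grow, the best flexible test needs only the square root of their standardized information.

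**Keywords.** Adaptive regression; Generalized likelihood ratio; Minimax test; Nuisance parameters; Recursive residuals; Unplanned design modification

**Subject Classifications.** 62L10; 62F03; 62J05; 62P10

## 1. INTRODUCTION

Interim data often give investigators reasons to change a clinical trial in ways that its protocol did not foresee. Bauer and Köhne (1994), Proschan and Hunsberger (1995), Cui et al. (1999) and Müller and Schäfer (2001) showed how to preserve the Type I error probability under such changes, by combination or conditional error tests that are not functions of the sufficient statistic. Tsiatis and Mehta (2003) and Jennison and Turnbull (2003) showed that such tests can be improved when the adaptation rule is known, and Burman and Sonesson (2006) questioned them on grounds of sufficiency. One can instead keep the usual statistic and raise its threshold. The worst-case error probabilities needed for this were computed for two stages by Proschan and Hunsberger (1995) and Graf and Bauer (2011). Mathis and Waudby-Smith (2026) treat continuous monitoring of a single mean over a bounded horizon.

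Bartroff and Lai (2008) proposed to reconcile flexibility with efficiency in multiparameter problems by three- and four-stage generalized likelihood ratio (GLR) tests. Their tests attain Hoeffding's lower bound asymptotically, but the thresholds are computed for one prescribed rule. Two questions therefore remain. How much efficiency must be lost when the rule is not prescribed? Is the GLR statistic still the right one?

The closest results come from regression with adaptively chosen covariates. Lai and Wei (1982) showed that the squared standardized error of least squares can grow logarithmically in the information. Finite-sample confidence sets of the corresponding size are given by the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Khamaru et al. (2021) and Lattimore (2023) proved that a factor of order $p\log n$ in squared error is unavoidable under some adaptive rule, where $p$ is the dimension and $n$ the sample size. Lin et al. (2023) studied how the dimension enters for a single coordinate. These lower bounds evaluate a procedure under an unfavorable rule. They do not determine what is paid by a trial that is *protected against* such a rule but does not use one.

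We solve this problem in the normal linear model. Let there be $p$ nuisance parameters and $K$ stages, and let the final information be at most $r$ times that of the pilot. Put
$$L=\log(1/\alpha),\qquad J=\min\{K,\,1+\log r\}.$$
To detect an effect $\theta$ with error probabilities $\alpha$ and $\beta$, a conventional test needs information $(z_\alpha+z_\beta)^2/\theta^2$, where $z_\alpha$ is the upper normal quantile. Write $\delta_*^2/\theta^2$ for the requirement of the best flexible test, and $\delta_S^2/\theta^2$ for that of the best flexible test based on the sufficient statistic. We prove that
$$\delta_*^2\asymp\min\{rL,\ p+L+\sqrt{pJL}\},\qquad \delta_S^2\asymp pJ+L, \tag{1.1}$$
with absolute constants. For fixed $p,\alpha,\beta$ and $J\to\infty$, we obtain
$$\delta_*^2\sim(z_\alpha+z_\beta)\Big\{2pK\tanh\frac{\log r}{2K}\Big\}^{1/2},\qquad \delta_S^2\sim pK(1-r^{-1/K}). \tag{1.2}$$
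Thus the case for sufficient statistics is reversed once the rule is left open. Table 1 lists the main regimes.

**Table 1.** Asymptotic information requirements for fixed $\alpha$ and $\beta$

| Regime | Sufficient statistic, $\delta_S^2$ | Best flexible test, $\delta_*^2$ |
|---|---|---|
| $p$ fixed, $K\gg\log r\to\infty$ | $p\log r$ | $(z_\alpha+z_\beta)\sqrt{p\log r}$ |
| $p$ fixed, $\log r\gg K\to\infty$ | $pK$ | $(z_\alpha+z_\beta)\sqrt{2pK}$ |
| $K$ fixed, $r=\infty$, $p\to\infty$ | $(K-1)p$ | $p$ |
| $r$ fixed and finite, $p\to\infty$ | of order $p$ | bounded |

Section 2 formulates the problem and introduces a new test. Section 3 treats two examples that explain the results and are used in the proofs. The theorems are proved in Section 4 and discussed in Section 5.

## 2. FLEXIBLE TESTS WITH NUISANCE PARAMETERS

### 2.1 Designs, Rules and Resolution

At stage $k=1,\dots,K$ we observe
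$$y_k=\theta x_k+X_k\nu+\varepsilon_k,\qquad \vartheta=(\theta,\nu)\in\mathbb R\times\mathbb R^p .$$
The stage design $(x_k,X_k)$ has finitely many rows, possibly none. Given this design and the past, $\varepsilon_k$ is a standard normal vector. Write $x,X,y,\varepsilon$ for the stacked arrays, $\mathcal D$ for the sequence of stage designs, and $\mathcal I=(x,X)'(x,X)$ for the final information matrix.

The pilot design $(x_1,X_1)$ is the identity matrix of order $p+1$, and we denote the first coordinate of $y_1$ by $y_0=\theta+\varepsilon_0$. Any nonsingular pilot can be put in this form by passing to its least squares estimate and making a linear change of parameters that only rescales $\theta$. A design is *admissible* if $\mathcal I\preceq rI$. The number $r$ plays the part of the ratio $M/m$ of maximum to pilot sample size in Bartroff and Lai (2008).

A *rule* chooses each stage design measurably from the earlier data and private randomization, subject to admissibility. A *test* is a measurable function $\phi(\mathcal D,y)\in[0,1]$; it does not know the rule. A test of $H_0:\theta\le0$ is *flexible* at level $\alpha$ if $E_\vartheta\phi\le\alpha$ for every rule and every $\vartheta$ in $H_0$.

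Let $\widehat\vartheta=(\widehat\theta,\widehat\nu)$ be the least squares estimate, and put
$$V=1/(\mathcal I^{-1})_{11}\in[1,r],\qquad Z=\widehat\theta\sqrt V .$$
Then $V$ is the information about $\theta$ and $Z$ is the signed-root GLR statistic. A test has *resolution* $\delta$ if
$$E_\vartheta\phi\ge1-\beta\quad\text{for every fixed admissible design and every $\vartheta$ with }\theta\sqrt V\ge\delta .$$
This requirement also covers designs that are changed for reasons independent of the errors, such as external evidence or funding.

Let $\delta_*$ be the infimum of the resolutions of flexible tests. Let $\delta_S$ be the infimum over flexible tests of the form $\phi(\mathcal D,\widehat\vartheta)$. The latter class contains GLR tests with arbitrary design-dependent thresholds, and tests based on the final value of a Bayes factor or mixture likelihood ratio.

Throughout we assume
$$p\ge1,\qquad K\ge2,\qquad 2\le r\le\infty,\qquad 0<\alpha\le\tfrac14,\qquad \alpha\le\beta\le\tfrac12 . \tag{2.1}$$
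The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We shall use four elementary facts.

1. Both $\delta_*$ and $\delta_S$ are nondecreasing in $K$ and $r$.
2. The level is required for every pair consisting of a rule and a null parameter. A rule used in a lower bound may therefore depend on the past errors.
3. If we set $\phi=0$ on inadmissible designs, a flexible test keeps its level under rules that ignore the bound $r$. Indeed, replacing the first offending stage and all later ones by empty stages cannot decrease the rejection probability.
4. The design consisting of the pilot alone, and the test that rejects when $y_0>z_\alpha$, show that
$$L\lesssim(z_\alpha+z_\beta)^2\le\delta_*^2\le\delta_S^2,\qquad \delta_*^2\le r(z_\alpha+z_\beta)^2\lesssim rL. \tag{2.2}$$

### 2.2 Recursive Residuals

For a stacked vector $e=(e_1,\dots,e_K)$, put $g_0(e)=0$ and
$$G_k=\sum_{j\le k}X_j'X_j,\qquad g_k(e)=G_k^{-1}\sum_{j\le k}X_j'e_j,\qquad H_k=X_kG_k^{-1}X_k',\qquad P_k=I-H_k,$$
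$$u_k(e)=P_k^{1/2}X_kg_{k-1}(e),\qquad (Re)_k=P_k^{1/2}e_k-u_k(e).$$
The $(Re)_k$ are block versions of the recursive residuals of Brown et al. (1975), for the regression on $X$ alone. The matrix $P_1$ is a projection, and $P_k=(I+X_kG_{k-1}^{-1}X_k')^{-1}$ for $k\ge2$. The updating formula for the residual sum of squares therefore gives
$$\sum_{j\le k}|(Re)_j|^2=\sum_{j\le k}|e_j|^2-g_k(e)'G_kg_k(e). \tag{2.3}$$
Hence $R'R$ is the projection onto the orthogonal complement of the columns of $X$. With $\widetilde x=Rx$, it follows that
$$RX=0,\qquad \|R\|\le1,\qquad |u(e)|\le2|e|,\qquad V=|\widetilde x|^2,\qquad Z=\widetilde x'Ry/\sqrt V. \tag{2.4}$$
The blocks $\widetilde x_k$ and $u_k(\varepsilon)$ are *predictable*: they are determined before $\varepsilon_k$ is drawn.

Define
$$A_k=2P_k^{1/2}(I+P_k)^{-1},\qquad C_k=H_k(I+P_k)^{-1},$$
and let $A$ be block diagonal with blocks $A_k$. For each $k$ these matrices commute, lie between $0$ and $I$, and satisfy
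$$A_kP_k^{1/2}+C_k=I,\qquad A_k^2H_k+2C_k^2=2C_k. \tag{2.5}$$

For $k\ge2$ let $e^{\ell_{ki}}$, $1\le i\le p$, be the eigenvalues of $G_{k-1}^{-1}G_k$. Then
$$\operatorname{tr}H_k=\sum_i(1-e^{-\ell_{ki}}),\qquad \operatorname{tr}C_k=\sum_i\tanh(\ell_{ki}/2),\qquad \sum_{k,i}\ell_{ki}=\log\det G_K\le p\log r .$$
Both traces equal $p$ when $k=1$. By concavity,
$$\sum_k\operatorname{tr}C_k\le D:=p+pK\tanh\frac{\log r}{2K},\qquad \sum_k\operatorname{tr}H_k\le B:=p+pK(1-r^{-1/K}). \tag{2.6}$$
Note that $D\asymp B\asymp pJ$.

### 2.3 A Residual-Adjusted Test

For a candidate parameter $\vartheta^\circ=(\theta^\circ,\nu^\circ)$, let $e=y-\theta^\circ x-X\nu^\circ$ and define
$$T(e)=\sum_k\{u_k(e)'A_ke_k+e_k'C_ke_k-\operatorname{tr}C_k\},$$
$$W(e)=|Au(e)|^2+2\sum_k\operatorname{tr}C_k^2,\qquad N(e)=\widetilde x'Ae .$$
At the true parameter and under every rule, $T$ and $N$ are sums of conditionally centered terms, and $W$ is the sum of the conditional variances of the terms of $T$. Put
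$$s=\min\{1/16,\sqrt{L/D}\},\qquad \lambda^2=4\log\{2(1+J)/\alpha\},$$
$$\mathcal C_\alpha=\big\{\vartheta^\circ:\ T(e)\le sW(e)+s^{-1}\log(2/\alpha),\ \ |N(e)|\le\lambda\sqrt V\big\}. \tag{2.7}$$
The *residual-adjusted test* rejects $H_0$ if $\mathcal C_\alpha$ contains no point with $\theta^\circ\le0$.

Its power comes from an exact identity. By (2.5),
$$T(e)=|e|^2-(Re)'Ae-\sum_k\operatorname{tr}C_k .$$
Write $e=\varepsilon+\mu$, where $\mu=(\theta-\theta^\circ)x+X(\nu-\nu^\circ)$. Since $R\mu=(\theta-\theta^\circ)\widetilde x$,
$$T(e)=T(\varepsilon)+|\mu|^2+(2\varepsilon-AR\varepsilon)'\mu-(\theta-\theta^\circ)N(e),\qquad |\theta-\theta^\circ|\sqrt V\le|\mu|. \tag{2.8}$$
Let $\omega$ be the length of the projection of $2\varepsilon-AR\varepsilon$ onto the column space of $(x,X)$. Every point of $\mathcal C_\alpha$ then satisfies
$$\big|T(e)-T(\varepsilon)-|\mu|^2\big|\le(\omega+\lambda)|\mu|. \tag{2.9}$$
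Thus $T(e)$ estimates the squared distance from the candidate to the truth, with noise of order $\sqrt D$. The idea of obtaining a confidence set by estimating a squared distance is familiar from nonparametric regression; see Li (1989) and Robins and van der Vaart (2006).

## 3. APPLICATIONS AND EXAMPLES

### 3.1 Few Stages and Many Nuisance Parameters

When $K$ is small there is a simpler test, obtained by inverting the chi-square combination of Lancaster (1961). Let $\Pi_k$ be the projection onto the column space of $(x_k,X_k)$, and let
$$\Xi(\vartheta^\circ)=\sum_k\{|\Pi_ke_k|^2+U_k\},$$
where the $U_k$ are auxiliary chi-square variables with $p+1-\operatorname{rank}\Pi_k$ degrees of freedom, drawn independently given the design. Under every rule, $\Xi(\vartheta)$ is chi-square with $K(p+1)$ degrees of freedom. Let $q$ be its upper $\alpha$-quantile. The test that rejects when $\Xi>q$ throughout $H_0$ is flexible.

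Since $\Xi(\vartheta^\circ)=\Xi(\widehat\vartheta)+(\vartheta^\circ-\widehat\vartheta)'\mathcal I(\vartheta^\circ-\widehat\vartheta)$, this test rejects exactly when
$$(Z\vee0)^2>q-\Xi(\widehat\vartheta)=(\widehat\vartheta-\vartheta)'\mathcal I(\widehat\vartheta-\vartheta)+\{q-\Xi(\vartheta)\}. \tag{3.1}$$
Apart from the $U_k$, the statistic $\Xi(\widehat\vartheta)$ is the usual measure of heterogeneity between stages. Identity (3.1) holds under every rule. It shows that a rule which inflates the error of $\widehat\vartheta$ must make the stages agree too well, and the threshold then rises by the corresponding amount.

For a fixed design, with $K$ and $\alpha$ fixed, the right side of (3.1) is $p+O_P(\sqrt p)$, uniformly in the design. Also $Z\sim N(\theta\sqrt V,1)$. Hence
$$\delta_*^2\le(1+o(1))p\qquad\text{as $p\to\infty$ with $K,\alpha,\beta$ fixed.} \tag{3.2}$$

### 3.2 Stratified Dose-Response Trials

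Suppose that $\nu$ contains the baselines of $p$ strata and that $\theta$ is a common slope in the dose. Fix $n>1$ and put
$$n_0=0,\qquad n_k=n^{(k-1)/(K-1)},\qquad \Delta_k=n_k-n_{k-1},$$
$$\rho^2=n^{-1/(K-1)},\qquad \sigma^2=1-\rho^2,\qquad \kappa=(K-1)\sigma^2 .$$
For $k\ge2$ take $X_k=\sqrt{\Delta_k}\,I$ and $x_k=\sqrt{\Delta_k}\,d_k$, where $d_k\in\mathbb R^p$ lists the centered doses, and set $d_1=0$. The stratum sizes are fixed in advance and only the doses may adapt.

Here $G_k=n_kI$, and $H_k=\sigma^2I$ for $k\ge2$. Let $\bar d_k=n_k^{-1}\sum_{j\le k}\Delta_jd_j$. The quadratic form of $\mathcal I$ is $V\theta^2+n|\nu+\theta\bar d_K|^2$, and
$$V=1+\sum_k\Delta_k|d_k-\bar d_K|^2,\qquad \|\mathcal I\|\le(V\vee n)(1+|\bar d_K|)^2. \tag{3.3}$$
Whatever the doses, $u(\varepsilon)$ is a fixed linear function of $\varepsilon$ with operator norm at most 2. Since $\operatorname{Var}|F\varepsilon|^2\le2\|F\|^2E|F\varepsilon|^2$ for any fixed matrix $F$,
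$$E|u(\varepsilon)|^2=p\kappa,\qquad \operatorname{Var}|u(\varepsilon)|^2\le8p\kappa. \tag{3.4}$$

For $b>0$ consider the rule
$$d_k=\bar d_{k-1}-g_{k-1}(\varepsilon)/b, \tag{3.5}$$
which is a grouped, stratified version of the example of inconsistent least squares in Lai and Wei (1982). It gives $\widetilde x_k=-u_k(\varepsilon)/b$ for $k\ge2$. Writing $u=u(\varepsilon)$, we obtain
$$V=1+|u|^2/b^2,\qquad \widetilde x'R\varepsilon=|u|^2/b+\{\varepsilon_0-\rho\,u'\varepsilon/b\}.$$
The term in braces has mean zero and variance at most $V_0:=EV=1+p\kappa/b^2$. If $p\kappa\to\infty$, then (3.4) yields
$$V/V_0\to1\ \text{in probability},\qquad (\widehat\theta-\theta)\sqrt V=\frac{p\kappa}{\sqrt{b^2+p\kappa}}(1+o_P(1))+O_P(1). \tag{3.6}$$
Finally, $\bar d_K=-(\sigma^2/b)\sum_{k<K}g_k(\varepsilon)$. Its coordinates are independent centered normal variables with standard deviation at most
$$(\sigma^2/b)\sum_{k\ge1}\rho^{k-1}\le2/b. \tag{3.7}$$

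In lower bounds along sequences with $J\to\infty$, we make the following *standard choice*. Replace $r$ by $r\wedge e^{K^2}$, which is allowed by monotonicity and changes neither $J$ nor the asymptotics in (1.2). Then take $n=r/\log r$. Since $\log n\sim\log r$, concavity gives
$$\kappa\sim K(1-r^{-1/K})\asymp J,\qquad \frac{\kappa}{1+\rho^2}\sim K\tanh\frac{\log r}{2K}. \tag{3.8}$$
Also $\kappa\le\log n$. By (3.3), the design is then admissible with probability tending to 1 whenever
$$V=O_P(\kappa)\quad\text{and}\quad|\bar d_K|=O_P(1). \tag{3.9}$$

## 4. MINIMAX THEORY

We begin with three lemmas that hold under every rule.

**Lemma 4.1.** *Let $M=\sum_k\{a_k'\xi_k+\xi_k'F_k\xi_k-\operatorname{tr}F_k\}$ be a finite sum in which $\xi_k$ is standard normal given the past, $a_k$ and $F_k$ are predictable, and $0\preceq F_k\preceq I$. Put $\langle M\rangle=\sum_k\{|a_k|^2+2\operatorname{tr}F_k^2\}$.*

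*(a) For $0<t\le1/4$ and $z>0$, each of the two events $\pm M>t\langle M\rangle+z/t$ has probability at most $e^{-z}$.*

*(b) Let $\zeta$ be an independent standard normal variable. For any sequence of such sums and any constants $v\to\infty$, there are variables $M^*$ with $M^*/\sqrt v\Rightarrow N(0,1)$ and*
$$M^*=M+(v-\langle M\rangle)^{1/2}\zeta\quad\text{on }\{\langle M\rangle\le v\}.$$
*In particular, $M/\sqrt v\Rightarrow N(0,1)$ if $\langle M\rangle/v\to1$ in probability.*

*Proof.* For scalar $\xi$, $0\le f\le1$ and $|t|\le1/4$,
$$\log Ee^{t\{a\xi+f(\xi^2-1)\}}=\frac{t^2a^2}{2(1-2tf)}+\int_0^t\frac{2f^2z}{1-2fz}\,dz .$$
Diagonalize $F_k$. The conditional log moment generating function of the $k$th summand then lies between the two values $t^2v_k/\{2(1\pm2|t|)\}$, where $v_k$ is its conditional variance. Thus $E\exp(\pm tM-t^2\langle M\rangle)\le1$, and Markov's inequality gives (a).

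For (b), stop the sum just before its accumulated conditional variance would exceed $v$. Then append the multiple of $\zeta$ that brings this total to exactly $v$, and call the result $M^*$. By the preceding bounds, $\log Ee^{tM^*}$ lies between $t^2v/\{2(1\pm2|t|)\}$. The moment generating function of $M^*/\sqrt v$ therefore converges to that of $N(0,1)$. The last assertion follows on replacing $v$ by $(1+\eta)v$ with $\eta\to0$ slowly. ∎

Part (a) also shows that, for a fixed matrix $F$ with $\|F\|\le3$ and a standard normal vector $\xi$,
$$|F\xi|^2\lesssim E|F\xi|^2+z\quad\text{with probability at least }1-e^{-z}. \tag{4.1}$$

**Lemma 4.2.** *If the $a_k$ are predictable and $|a_k|\le|\widetilde x_k|$, then $|\sum_ka_k'\varepsilon_k|\le\lambda\sqrt V$ with probability at least $1-\alpha/2$.*

*Proof.* For $k\ge1$ let
$$V_k=\sum_{j\le k}|\widetilde x_j|^2,\qquad h_k=|\widetilde x_k|^2/V_k,\qquad Y_k=V_k^{-1/2}\sum_{j\le k}a_j'\varepsilon_j,$$
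and put $Y_0=0$. Since $V_1=1$ and $V_K\le r$, we have $\sum_kh_k\le J$. Given the past, $Y_k$ is normal with mean $(1-h_k)^{1/2}Y_{k-1}$ and variance at most $h_k$. With $w=(1-h_k/2)^{-1}\le1+h_k$, it follows that
$$E(e^{Y_k^2/4}\mid\text{past})\le e^{Y_{k-1}^2/4}\,\sqrt w\,e^{-(w-1)Y_{k-1}^2/4}.$$
If $Y_{k-1}^2\ge2$, the right side is at most $e^{Y_{k-1}^2/4}$. Otherwise it exceeds this by at most $e^{1/2}(\sqrt w-1)\le h_k$. Hence $Ee^{Y_K^2/4}\le1+J$, and Markov's inequality completes the proof. ∎

**Lemma 4.3.** *Let $B_1=\min\{B,(K-1)p\}$. There is an absolute constant $c_1$ such that $|u(\varepsilon)|\le\sqrt{B_1}+c_1\sqrt L$ with probability at least $1-\alpha/2$.*

*Proof.* Evaluate $u$ and $g$ at $\varepsilon$. Since
$$X_K'P_KX_K=G_{K-1}-G_{K-1}G_K^{-1}G_{K-1}\preceq G_{K-1},$$
we have $|u_K|^2\le g_{K-1}'G_{K-1}g_{K-1}$. Expanding (2.3) at $k=K-1$ now gives
$$|u|^2\le\sum_{k<K}\{2u_k'P_k^{1/2}\varepsilon_k+\varepsilon_k'H_k\varepsilon_k\}\le B_1+M,$$
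where $M$ is the middle sum minus $\sum_{k<K}\operatorname{tr}H_k$. Here $\langle M\rangle\le4|u|^2+2B_1$. By Lemma 4.1(a), with probability at least $1-\alpha/2$,
$$(1-4t)|u|^2\le(1+2t)B_1+t^{-1}\log(2/\alpha).$$
Take $t=\min\{1/8,\sqrt{L/B_1}\}$. ∎

The first theorem shows how far the sufficient statistic can go.

**Theorem 4.1.** *Under (2.1), $\delta_S^2\asymp pJ+L$. For fixed $\alpha$ and $\beta$,*

*(a) $\delta_S^2\sim pK(1-r^{-1/K})$ as $J\to\infty$, uniformly in $p$;*

*(b) $\delta_S^2\sim(K-1)p$ as $p\to\infty$ with $K$ fixed and $r=\infty$.*

*All three are attained by the GLR test that rejects when $Z>\sqrt{B_1}+c_1\sqrt L+\lambda$.*

*Proof.* By (2.4), under $H_0$,
$$Z\le V^{-1/2}\sum_k(P_k^{1/2}\widetilde x_k)'\varepsilon_k+|u(\varepsilon)| .$$
Lemmas 4.2 and 4.3 show that the stated test is flexible. Its resolution is its threshold plus $z_\beta$, which proves all the upper bounds.

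For the lower bounds, use rule (3.5) along a sequence for which
$$z^*:=p\kappa/\sqrt{b^2+p\kappa}\to\infty$$
and the design is admissible with probability tending to 1. We claim that $\delta_S\ge(1-o(1))z^*$.

Let $\phi(\mathcal D,\widehat\vartheta)$ be flexible with resolution $\delta$. Choose $t\to\infty$ with $t=o(z^*)$. Independently of the errors, draw $\theta$ uniformly from $[-t/\sqrt{V_0},0]$ and $\nu$ uniformly from a cube of side $pt$. Under (3.5), the design and $\Upsilon=\widehat\vartheta-\vartheta$ are functions of $\varepsilon$ alone. Flexibility gives
$$E\phi(\mathcal D,\vartheta+\Upsilon)\le\alpha .$$
Let $\xi$ be an independent standard normal vector. Given $\varepsilon$, adding $\mathcal I^{-1/2}\xi$ to $\vartheta$ changes its law in total variation by at most $(\sqrt{V_0/V}+1)/t$. This holds because the first coordinate of the shift has variance $1/V$ and the others have variance at most 1. Therefore
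$$E\phi(\mathcal D,\vartheta+\Upsilon+\mathcal I^{-1/2}\xi)\le\alpha+o(1).$$
Given $(\varepsilon,\vartheta)$, the expectation over $\xi$ is the power of $\phi$ for the *fixed* design $\mathcal D$ at the parameter $\vartheta+\Upsilon$. By (3.6), the standardized effect at this parameter is $z^*(1+o_P(1))$. If $\delta\le(1-\eta)z^*$ along a subsequence for some $\eta>0$, then $1-\beta\le\alpha+o(1)$. This contradicts (2.1) and proves the claim.

We apply the claim in three cases.

- If $J\to\infty$, make the standard choice and take $b=\sqrt p$. Then (3.9) follows from (3.6) and (3.7), and $(z^*)^2\sim p\kappa$. With (3.8), this proves (a).
- If $r=\infty$, $K$ is fixed and $p\to\infty$, take $b=1$ and $n\to\infty$. Then $(z^*)^2\sim(K-1)p$, which proves (b).
- If $p\to\infty$, reduce to $K=r=2$ and take $n=\sqrt2$ and $b=20\sqrt p$. By (3.3), (3.6) and (3.7), $\|\mathcal I\|\le1.21\sqrt2+o_P(1)$. Thus the claim applies and $\delta_S^2\gtrsim p$.

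The claim does not require $\alpha$ and $\beta$ to be fixed. If $\delta_S^2/(pJ+L)$ tended to zero along some sequence, then (2.2) would force $pJ/L\to\infty$. The first or third case would apply along a subsequence and give a contradiction. ∎

We now allow all tests. The main step in the lower bound constructs a rule under the null hypothesis whose choices imitate those of a randomly selected fixed design under the alternative.

**Theorem 4.2.** *Under (2.1),*
$$\delta_*^2\asymp\min\{rL,\ p+L+\sqrt{pJL}\}.$$
*The order of the second term is attained by the residual-adjusted test, and that of the first by the test based on the pilot.*

*Proof.* **Upper bound.** By Lemmas 4.1(a) and 4.2, $\mathcal C_\alpha$ contains the true parameter with probability at least $1-\alpha$ under every rule. The residual-adjusted test is therefore flexible.

By (2.4), $W(e)\le2W(\varepsilon)+8|\mu|^2$. Since $8s\le1/2$, (2.7) and (2.9) show that every point of $\mathcal C_\alpha$ satisfies
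$$\tfrac12|\mu|^2\le(\omega+\lambda)|\mu|-T(\varepsilon)+2sW(\varepsilon)+s^{-1}\log(2/\alpha). \tag{4.2}$$
By Lemmas 4.1(a) and 4.3, with probability at least $1-3\alpha/4$,
$$-T(\varepsilon)\le sW(\varepsilon)+s^{-1}\log(4/\alpha),\qquad W(\varepsilon)\le|u(\varepsilon)|^2+2D\lesssim D+L .$$
Also $sD+L/s\lesssim\sqrt{DL}+L$ and $\lambda^2\lesssim L+\sqrt J$. On this event, under every rule,
$$\sup_{\mathcal C_\alpha}|\mu|^2\lesssim\omega^2+L+\sqrt{pJL}. \tag{4.3}$$
For a fixed design, $\omega=|F\varepsilon|$ with $\|F\|\le3$ and $\operatorname{rank}F\le p+1$. By (4.1), $\omega^2\lesssim p+L$ with probability at least $1-\alpha/4$. A candidate with $\theta^\circ\le0<\theta$ has $|\mu|\ge\theta\sqrt V$ by (2.8). The power is thus at least $1-\alpha\ge1-\beta$ once $\theta^2V$ exceeds an absolute multiple of $p+L+\sqrt{pJL}$. Together with (2.2), this proves the upper bound.

**The lower bound $\min\{p,rL\}$.** Take $K=2$ and $b=z_\alpha/2$. Write the last $p$ pilot observations as $y_\nu=\nu+\varepsilon_\nu$. Let the second stage consist of the single row $t(a,-h')$, where $a\ge0$ and $t>0$ are constants and $h$ is a unit vector. Then
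$$V=1+\frac{a^2t^2}{1+t^2},\qquad \|\mathcal I\|=1+t^2(1+a^2).$$
The data are equivalent to $(y_0,h,y^*,y_\nu)$, where
$$y^*=y_2+t\,h'y_\nu=t(a\theta+h'\varepsilon_\nu)+\varepsilon_2 .$$
We compare two laws, in both of which $\nu$ is uniform on a large cube.

Under $\mathbb Q$, let $\theta=b$ and let $h$ be uniform on the sphere, independently of everything else. This is a mixture of fixed designs.

Under $\mathbb P$, let $\theta=0$. The rule draws an independent standard normal $\zeta$ and chooses $h$ uniformly subject to $h'\varepsilon_\nu=ab+\zeta$. If this is impossible, it chooses $h$ uniformly on the sphere. That happens with probability $\pi=\Pr\{|ab+\zeta|>|\varepsilon_\nu|\}$.

By rotational symmetry, $h$ is uniform and independent of $\zeta$ under $\mathbb P$. Hence the two laws of $(h,y^*)$ differ by at most $\pi$ in total variation. Under both laws, $(y_0,h,y^*,\varepsilon_\nu)$ is independent of $\nu$. As the cube grows, $y_\nu$ can therefore be replaced by $\nu$ with vanishing error in total variation. Finally, $y_0$ is independent of the other data under both laws.

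Thus $\mathbb Q$ is within $\pi+o(1)$ of the law obtained from $\mathbb P$ by adding $b$ to $y_0$. If the design is admissible and a flexible test has resolution $b\sqrt V$, the Neyman–Pearson lemma gives
$$\tfrac12\le1-\beta\le\Phi(b-z_\alpha)+\pi\le0.37+\pi .$$
For fixed $\eta>0$, we have $\pi\to0$ as $p\to\infty$, uniformly in $ab\le(1-\eta)\sqrt p$. Consequently, for $p\ge p_0(\eta)$,
$$\delta_*^2\ge b^2+\frac{a^2b^2t^2}{1+t^2}\qquad\text{if }ab\le(1-\eta)\sqrt p\ \text{ and }\ 1+t^2(1+a^2)\le r. \tag{4.4}$$
Take $\eta=1/2$, $t=1$ and $a^2=\min\{r-2,\ p/(4b^2)\}$. This gives $\delta_*^2\gtrsim\min\{p,rL\}$. For $p<p_0(1/2)$ the same bound follows from (2.2).

**The lower bound $\sqrt{pJL}$.** If $p>JL$, or if $J$ is bounded, then $\sqrt{pJL}=O(p+L)$ and the bounds already proved suffice. Arguing along subsequences, we may assume that $J\to\infty$ and $p\le JL$. Use the designs of Section 3.2 with the standard choice.

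Let $b,\tau>0$. Put $\gamma_k=\tau^2/n_k$ for $k<K$ and $\gamma_K=0$. Let $\psi_1=0$, and let the increments $\psi_{k+1}-\psi_k$ be independent $N(0,(\gamma_k-\gamma_{k+1})I)$ vectors, independent of the errors. Define $\mathbb Q$ by
$$d_k=\psi_k/b,\qquad \theta=b,\qquad \nu=-\psi_K .$$
Again $\mathbb Q$ is a mixture of fixed designs and parameters. In the rest of this construction we separate $y_0$ from the pilot, so that $y_1$ has $p$ coordinates. With $w_k=\psi_k-\psi_K$,
$$y_k=\sqrt{\Delta_k}\,w_k+\varepsilon_k,$$
where $w_k\sim N(0,\gamma_kI)$ is independent of $\psi_1,\dots,\psi_k$.

We first find the standardized effect under $\mathbb Q$. By (3.3),
$$b^2V=b^2+\sum_k\Delta_k|w_k|^2-n^{-1}\Big|\sum_k\Delta_kw_k\Big|^2 .$$
The middle term has mean $p\tau^2\{1+(K-2)\sigma^2\}\sim p\tau^2\kappa$. Its variance is
$$2p\sum_{j,k}\Delta_j\Delta_k\gamma_{j\vee k}^2\le4p\sum_k\Delta_kn_k\gamma_k^2,$$
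and the right side is $4\tau^2$ times that mean. The subtracted term has mean at most $4p\tau^2$, by Minkowski's inequality and $\sum_k\Delta_k/\sqrt{n_k}\le2\sqrt n$. Hence
$$\theta^2V=b^2+p\tau^2\kappa(1+o_P(1))\quad\text{under }\mathbb Q. \tag{4.5}$$
Moreover $E_{\mathbb Q}|\bar d_K|^2\le p\tau^2/b^2$. Thus (3.9) holds provided that $p\tau^2/b^2=O(1)$.

Now let $\mathbb P$ be the law at $\vartheta=0$ under the following rule: *draw each dose vector from its conditional distribution under $\mathbb Q$, given the earlier doses and responses*. The dose kernels of $\mathbb P$ and $\mathbb Q$ are then identical. Therefore $d\mathbb Q/d\mathbb P$ is the product of the conditional likelihood ratios of the responses.

To compute these ratios, note that for $j<k$,
$$y_j-\sqrt{\Delta_j}(\psi_j-\psi_k)=\sqrt{\Delta_j}\,w_k+\varepsilon_j\quad\text{under }\mathbb Q .$$
The usual normal posterior calculation for $w_k$ shows that, given $\psi_1,\dots,\psi_k$ and the earlier responses, $y_k$ is $N(m_k,(1+f_k)I)$, where
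$$f_k=\frac{\Delta_k\gamma_k}{1+\gamma_kn_{k-1}},\qquad m_k=\frac{\gamma_kn_{k-1}\sqrt{\Delta_k}}{1+\gamma_kn_{k-1}}\{w_k+g_{k-1}(\varepsilon)\}. \tag{4.6}$$
Under $\mathbb P$ this conditional law is $N(0,I)$. Since $E_{\mathbb Q}|y_k|^2=p(1+\Delta_k\gamma_k)$, the contribution of $y_k$ to the Kullback–Leibler information is
$$\frac p2\{\Delta_k\gamma_k-\log(1+f_k)\}=\frac p2\int_{\gamma_kn_{k-1}}^{\gamma_kn_k}\frac{z\,dz}{1+z}\le\frac p4\gamma_k^2(n_k^2-n_{k-1}^2).$$
Summing, including $y_0$, and using $1-\rho^4\le2\sigma^2$, we get
$$E_{\mathbb Q}\log(d\mathbb Q/d\mathbb P)\le b^2/2+p\tau^4(1+2\kappa)/4 . \tag{4.7}$$

Choose $b^2=p\tau^4\kappa=cL$ for a small absolute constant $c$. Then $p\tau^2/b^2=\{p/(c\kappa L)\}^{1/2}=O(1)$, and (4.7) is eventually at most $2cL$.

Suppose that a flexible test has squared resolution $p\tau^2\kappa/2$. By (4.5), $E_{\mathbb Q}\phi\ge0.4$ eventually, whereas $E_{\mathbb P}\phi\le\alpha$. The data processing inequality then bounds the left side of (4.7) below by
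$$0.4\log\frac{0.4}{\alpha}+0.6\log\frac{0.6}{1-\alpha}\gtrsim L .$$
This is impossible for small $c$. Hence $\delta_*^2\ge p\tau^2\kappa/2=\sqrt{cp\kappa L}/2\gtrsim\sqrt{pJL}$. ∎

The statistic $T$ and the pair $(\mathbb P,\mathbb Q)$ in fact match to the leading constant.

**Theorem 4.3.** *Fix $\alpha$ and $\beta$ satisfying (2.1).*

*(a) If $p$ is fixed and $J\to\infty$, then*
$$\delta_*^2\sim(z_\alpha+z_\beta)\Big\{2pK\tanh\frac{\log r}{2K}\Big\}^{1/2}.$$

*(b) If $K$ is fixed, $r=\infty$ and $p\to\infty$, then $\delta_*^2\sim p$.*

*Proof.* Part (b) follows from (3.2) and (4.4), on taking $ab=(1-\eta)\sqrt p$ and letting $t\to\infty$, with $\eta$ arbitrarily small.

**Upper bound in (a).** Fix $0<\eta<\alpha/2$ and put $v=2(1+\eta)D$. With an auxiliary standard normal variable $\zeta$, define
$$T^*(e)=T(e)+\{(v-W(e))\vee0\}^{1/2}\zeta .$$
Let $\mathcal C_\eta$ be the set (2.7) with $\alpha$ replaced by $\eta$ throughout. Let $\mathcal C^*$ consist of those points of $\mathcal C_\eta$ for which
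$$W(e)>v\quad\text{or}\quad T^*(e)\le z_{\alpha-2\eta}\sqrt v .$$
Reject $H_0$ when it does not meet $\mathcal C^*$. By Lemma 4.1(b), the true parameter is excluded with probability at most $\eta+(\alpha-2\eta)+o(1)$ along any sequence of rules. The test is therefore flexible for all large $J$.

Consider any sequence of fixed designs. For $k\ge2$, the vector $u_k(\varepsilon)$ has covariance $P_k^{1/2}(P_k^{-1}-I)P_k^{1/2}=H_k$. Also $u_1=0$ and $A_1H_1=0$. By (2.5),
$$ET(\varepsilon)^2=EW(\varepsilon)=2\sum_k\operatorname{tr}C_k\le2D,\qquad \operatorname{Var}W(\varepsilon)\le16D .$$
Furthermore $\omega=O_P(1)$, $\lambda^2=O(\log D)$, and $s$ is of order $D^{-1/2}$. Inequality (4.2) gives $|\mu|^2=O_P(\sqrt D)$ uniformly on $\mathcal C_\eta$. It follows that
$$W(e)=W(\varepsilon)+o_P(D)\le2D+o_P(D)$$
uniformly there. Thus, with probability tending to 1, $W(e)\le v$ throughout $\mathcal C_\eta$. By (2.9), again uniformly,
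$$T^*(e)=T^*(\varepsilon)+|\mu|^2+o_P(\sqrt D).$$
Every point of $\mathcal C^*$ therefore satisfies
$$(\theta-\theta^\circ)^2V\le z_{\alpha-2\eta}\sqrt v-T^*(\varepsilon)+o_P(\sqrt v).$$
By Lemma 4.1(b), $T^*(\varepsilon)/\sqrt v\Rightarrow N(0,1)$. If $\theta>0$ and $\theta^2V\ge(z_{\alpha-2\eta}+z_\beta+\eta)\sqrt v$, the acceptance probability is consequently at most $\Phi(-z_\beta-\eta)+o(1)$, which is eventually less than $\beta$. Letting $\eta\to0$ gives $\delta_*^2\le(1+o(1))(z_\alpha+z_\beta)\sqrt{2D}$.

**Lower bound in (a).** Use the last pair $(\mathbb P,\mathbb Q)$ in the proof of Theorem 4.2. Fix $b,\Lambda>0$ with $\Gamma:=(b^2+\Lambda^2)^{1/2}<z_\alpha+z_\beta$, and choose $\tau$ by
$$p\tau^4\kappa(1+\rho^2)/2=\Lambda^2 .$$
Then $\tau\to0$, so (3.9) holds. Write $y_k=m_k+(1+f_k)^{1/2}\xi_k$, where $\xi_k$ is conditionally standard normal under $\mathbb Q$. We have
$$\log\frac{d\mathbb Q}{d\mathbb P}=by_0-\frac{b^2}2+\frac12\sum_k\big[|m_k|^2+p\{f_k-\log(1+f_k)\}\big]+M,$$
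$$M=\sum_k\big\{(1+f_k)^{1/2}m_k'\xi_k+f_k(|\xi_k|^2-p)/2\big\}.$$
For $2\le k<K$, (4.6) becomes
$$f_k=\frac{\tau^2\sigma^2}{1+\tau^2\rho^2},\qquad m_k=\frac{\tau^2\rho}{1+\tau^2\rho^2}\{u_k(\varepsilon)+\rho\sqrt{\Delta_k}\,w_k\}.$$
At the ends, $m_1=m_K=0$, $f_1=\tau^2$ and $f_K=0$.

By (3.4), $\sum_{k<K}|u_k(\varepsilon)|^2=p\kappa+o_P(\kappa)$, while $\sum_k\Delta_k|w_k|^2=O_P(\tau^2\kappa)$. Hence
$$\sum_k|m_k|^2+\frac p2\sum_kf_k^2=p\tau^4\kappa(\rho^2+\sigma^2/2)+o_P(1)=\Lambda^2+o_P(1).$$
Since $\max_kf_k\le\tau^2\to0$, both the sum in square brackets and the total conditional variance of $M$ tend to $\Lambda^2$ in probability. Apply Lemma 4.1(b) to $M/\tau^2$, and note that $y_0$ is independent of the other terms. This gives
$$\log(d\mathbb Q/d\mathbb P)\Rightarrow N(\Gamma^2/2,\Gamma^2)\quad\text{under }\mathbb Q .$$

For any flexible test and any $t>0$,
$$E_{\mathbb Q}\phi\le t\alpha+E_{\mathbb Q}\{(1-t\,d\mathbb P/d\mathbb Q)\vee0\}.$$
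With $t=\exp(\Gamma z_\alpha-\Gamma^2/2)$, the right side tends to $\Phi(\Gamma-z_\alpha)<1-\beta$. In view of (4.5), this forces
$$\delta_*^2\ge(1-o(1))\,p\tau^2\kappa=(1-o(1))\,\Lambda\{2p\kappa/(1+\rho^2)\}^{1/2}.$$
Now use (3.8), and let $b\to0$ and $\Lambda\to z_\alpha+z_\beta$. ∎

## 5. DISCUSSION

When the rule is known, conditioning on the sufficient statistic turns any test into one with the same power function. That conditional distribution depends on the rule, so the argument cannot be applied to a test that must serve all rules at once. The residuals add nothing about the treatment effect under a known rule, but they do show whether the design has followed the noise. Theorems 4.1–4.3 measure the value of this evidence. With many nuisance parameters and unrestricted designs, the best flexible test based on the sufficient statistic has limiting efficiency $1/(K-1)$ relative to the best flexible test. This is $1/2$ for three stages and $1/3$ for four. For fixed $p$ and $J\to\infty$, its relative efficiency tends to zero.

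The results carry over to confidence statements. The projection of $\mathcal C_\alpha$ onto the $\theta$-axis has the prescribed coverage under every rule. For fixed $p$ and $\alpha$, with no restriction on the number of stages, its diameter under any fixed design is $O_P((\log r)^{1/4})$ standard errors. By Theorem 4.2 this order cannot be improved uniformly over designs. By Theorem 4.1, confidence sets based on the sufficient statistic need order $(\log r)^{1/2}$ for some fixed designs.

Our conclusions do not conflict with the optimality theorem of Bartroff and Lai (2008), which concerns a prescribed rule for the sample sizes. The lower bounds here use changes of doses or covariates, and narrower classes of modifications may cost less. Power has been optimized for designs that do not depend on the errors. Under data-dependent designs, (3.1) and (4.3) remain valid and express the precision in terms of the realized errors. Finally, we have assumed normal errors with known variance and have not tuned the constants in (2.7) for small trials. Extending the minimax results to general exponential families, and finding the price of changing only the allocation among a fixed set of arms, remain open problems.
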